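\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\step}[1]{\par\smallskip\underline{\textit{Step #1.}}}
\begin{document}
\title{Sharp oscillation bounds for zero-sum continuous-time Markov pure jump games over a fixed duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We study how strongly the value and the policies of a time-homogeneous zero-sum Markov pure jump game can depend on the remaining time. Consider games of unit duration with $N$ states, compact action sets, data continuous in the actions, rewards bounded by one and jump rates at most $\Lambda\ge1$. Put $\Theta=N\log(1+\sqrt\Lambda/N)$. We construct such games, with finite but large action sets, in which the value at one state alternates between nearly $-1$ and nearly $1$ at least $c\min\{\Theta,2^{cN}\}$ times, and a nearly optimal piecewise constant Markov policy needs as many pieces. No game in the class has more than $O(\min\{\Theta,C^N\})$ alternations, and $O(N^3\Theta^4\varepsilon^{-3})$ pieces suffice for $\varepsilon$-optimality. For homogeneous games in Borel spaces under the conditions of Guo and Zhang, with drift functions $w_0\le w_1$, the derivative of the value in the remaining time $t$ is $O(\sqrt{w_0w_1/t})$, and the weight $\sqrt{w_0w_1}$ is of the best possible order.

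\section{Introduction}

This paper is about the dependence on time of the solution of a zero-sum continuous-time Markov pure jump game with a fixed duration.

For finite state and action spaces, these games go back to \cite{Za}. Guo and Zhang \cite{GZ} solved them in Borel spaces with unbounded rates. They used two drift functions: $w_0$ bounds the rewards, and $w_1$, which one may take larger than $w_0$, bounds the product of $w_0$ and the jump rate. They proved that the value exists, that its time derivative is $O(w_1)$, and that both players have optimal Markov policies, which are measurable in time. The same derivative estimate is used in the recent work \cite[Lemma 3.3]{GZh}. For unit duration and rates at most $\Lambda$, it allows the value to oscillate of the order of $\Lambda$ times. Time-dependent data can force this. We ask how far the estimate, and the description of the policies, can be improved when the data do not depend on time.

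Some partial answers are known. With finitely many states and actions, piecewise constant optimal policies exist for one player \cite{Mi} and for turn-based reachability games \cite{RS}. The approximation schemes in \cite{FRSZ} use time grids whose size grows polynomially in $\Lambda$. For terminal rewards and bounded rates, the estimate of Baillon and Bruck \cite{BB} for nonexpansive mappings leads to the bound $O(\sqrt\Lambda)$ on the variation of the value. That estimate is sharp in infinite dimension, see \cite{BC}. In discrete time, Vigeral \cite{Vi} found a game with finitely many states and compact action sets whose normalized values oscillate as the horizon grows. These works do not determine the joint effect of the number of states and the rates over a fixed duration.

Our contributions are as follows. Take homogeneous games of unit duration with $N$ states, rewards bounded by one, rates at most $\Lambda\ge1$ and the usual compactness and continuity in the actions. Put
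\begin{equation}\label{Theta}
\Theta:=N\log\left(1+\sqrt\Lambda/N\right).
\end{equation}
The main result, Theorem \ref{lower}, is an example in which the value alternates between nearly $-1$ and nearly $1$ at least $c\min\{\Theta,2^{cN}\}$ times. In the same example, a Markov policy with fewer constant pieces guarantees at most a payoff close to $0$, from a state whose value is close to $1$. Hence no bound that is polynomial in $N$ and free of the rates holds for either quantity, although one does hold for the alternations of uncontrolled chains.

Theorem \ref{upper} shows that the order $\Theta$ for the alternations is exact when $\Theta\le2^{cN}$, and that the exponential cap is necessary. Theorem \ref{pieces} shows that a number of pieces polynomial in $N$, $\log\Lambda$ and $1/\varepsilon$ is enough for $\varepsilon$-optimality. For the homogeneous Borel model under the conditions of \cite{GZ}, Theorem \ref{borel} identifies $\sqrt{w_0w_1}$ as the correct weight for the derivative away from the terminal time.

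We build the example by prescribing its value first. This approach, with equalizing actions, is taken from \cite{Vi}; see also \cite{BC}. The condition that the prescribed curve must meet is in the spirit of the invariant polygons of Dmitriev and Dynkin \cite{DD}. The main difficulty is to meet it with few states over very many time scales. For this we use periodic waves at all dyadic scales, as in Assouad's embedding \cite{As}, driven by a phase that slows down at a suitable rate.

Section \ref{model} describes the model, and Section \ref{facts} collects the conditions and some auxiliary facts. The main statements are proved in Section \ref{main}. Section \ref{end} concludes.

\section{Model description}\label{model}

We write $\mathbb P(X)$ for the set of probability measures on a Borel space $X$, $\delta_x$ for the Dirac measure at $x$, and $\|\cdot\|$ for the supremum norm.

The state space $S$ is a Borel space. At $x\in S$, the maximizer and the minimizer have nonempty compact action sets $A(x)$ and $B(x)$, given by measurable multifunctions into Borel spaces. The transition rate $q(dy|x,a,b)$ is a signed kernel that is nonnegative off $\{x\}$ and satisfies
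\[
q(S|x,a,b)=0,\qquad q_x:=\sup_{a,b}q(S\setminus\{x\}|x,a,b)<\infty .
\]
The reward rate $r(x,a,b)$ and the terminal reward $g(x)$ are measurable. None of these objects depends on time. We extend $q$ and $r$ to mixed actions by integration.

As in \cite{GZ}, a policy chooses a mixed action as a measurable function of the current time and of the past states and jump times. It is Markov if it uses only the current time and state. A pair of policies $(\pi,\psi)$ and an initial state $x$ determine the law of a jump process $\xi_s$, whose jump intensity is $q$ evaluated at the current mixed actions $\pi_s,\psi_s$. In the game of duration $t$, the minimizer pays
\[
W_t(x,\pi,\psi):=E_x^{\pi,\psi}\left[\int_0^t r(\xi_s,\pi_s,\psi_s)\,ds+g(\xi_t)\right].
\]
We denote the value of this game by $u(t,x)$, and write $u(t)$ for $u(t,\cdot)$. Thus the first argument of $u$ is always the \emph{remaining} time. A policy $\pi$ guarantees $\inf_\psi W_t(x,\pi,\psi)$ from $x$. It is $\varepsilon$-optimal if it guarantees at least $u(t,x)-\varepsilon$ from every $x$, and similarly for the minimizer. By a change of the time unit, we take the fixed duration to be $1$.

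\begin{definition}
Let $\beta\in(1/2,1)$ be fixed throughout.
\begin{itemize}
\item[(a)] The alternation number of a game is the largest $R$ for which there are a state $x$ and times $0\le t_1<\dots<t_R\le1$ such that the numbers $u(t_k,x)$ alternate in sign and have modulus at least $\beta$.
\item[(b)] A Markov policy has at most $k$ pieces if, for each state, $[0,1]$ can be partitioned into at most $k$ intervals on each of which the mixed action at that state is constant.
\end{itemize}
\end{definition}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $\beta$ and may change from line to line.

\section{Conditions and relevant facts}\label{facts}

The following are the conditions of \cite{GZ} for homogeneous data. We have replaced $w_1$ by $w_0+w_1$ and regrouped the constants.

\begin{condition}\label{C1}
There are measurable functions $1\le w_0\le w_1$ on $S$ and a constant $M>0$ such that $\sup_xq_x/w_0(x)<\infty$ and, for all admissible $(x,a,b)$,
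\begin{itemize}
\item[(a)] $\int_Sw_i(y)q(dy|x,a,b)\le Mw_i(x)$ for $i=0,1$;
\item[(b)] $|r(x,a,b)|\le Mw_0(x)$, $|g(x)|\le Mw_0(x)$ and $q_xw_0(x)\le Mw_1(x)$.
\end{itemize}
\end{condition}

\begin{condition}\label{C2}
For each $x\in S$ and each measurable $v$ with $v/w_0$ bounded, $r(x,a,b)$ and $\int_Sv(y)q(dy|x,a,b)$ are continuous in $(a,b)$.
\end{condition}

Define
\[
Hv(x):=\max_{\lambda\in\mathbb P(A(x))}\min_{\mu\in\mathbb P(B(x))}\left\{r(x,\lambda,\mu)+\int_Sv(y)q(dy|x,\lambda,\mu)\right\}.
\]

\begin{lemma}\label{known}
Under Conditions \ref{C1} and \ref{C2}, the process is nonexplosive under every pair of policies, and the value exists for every duration. For each $x$, the function $u(\cdot,x)$ is locally absolutely continuous, $u(0)=g$, and $u'=Hu$ almost everywhere. Each player has a Markov policy that is optimal from every state and for every remaining time.
\end{lemma}
\begin{proof}
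See Lemma 3.1, Proposition 4.1 and the proof of Theorem 4.1 in \cite{GZ}. By homogeneity, the verification argument there applies from any initial time.
\end{proof}

For $N\ge1$ and $\Lambda\ge1$, let $\mathcal G(N,\Lambda)$ be the class of games with at most $N$ states that satisfy Condition \ref{C2} and
\[
q_x\le\Lambda,\qquad |r|\le1,\qquad |g|\le1.
\]
They satisfy Condition \ref{C1} with $w_0=1$, $w_1=\Lambda$ and $M=1$. For them $H$ is Lipschitz, $u$ is continuously differentiable on $[0,\infty)$, and $\|u(t)\|\le1+t$.

In the rest of this section $S$ is finite. For a rule $\lambda=(\lambda_x)_{x\in S}$ with $\lambda_x\in\mathbb P(A(x))$, define $H_\lambda$ as $H$, but with the mixed action of the maximizer fixed at $\lambda_x$. Let $U_t^\lambda$ be the flow of the equation $v'=H_\lambda v$. A policy that uses finitely many rules one after another guarantees the corresponding composition of these flows, applied to $g$. This is the result of \cite{GZ} for a time-dependent game in which the maximizer has a single action.

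\begin{lemma}\label{comp}
Let $\mathcal H$ be $H$ or $H_\lambda$.
\begin{itemize}
\item[(a)] If $v-\tilde v$ attains its maximum at $x$, then $\mathcal Hv(x)\le\mathcal H\tilde v(x)$.
\item[(b)] If two absolutely continuous curves satisfy $v'-\mathcal Hv\le\tilde v'-\mathcal H\tilde v+\varepsilon$ almost everywhere, then $\max_x\{v(t,x)-\tilde v(t,x)\}-\varepsilon t$ is nonincreasing. In particular, $U_t^\lambda$ is monotone and commutes with the addition of constants.
\item[(c)] For $h\ge0$ and either sign, $\max_x\pm\{u(t+h,x)-u(t,x)\}$ and $\max_x\pm u'(t,x)$ are nonincreasing in $t$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $\sum_y(v-\tilde v)(y)q(y|x,a,b)\le0$ for all $a,b$. At almost every $t$, the derivative of the maximum in (b) equals the derivative of a maximizing coordinate, so (a) gives (b). For (c), apply (b) to $u$ and $u(\cdot+h)$, then divide by $h$ and let $h\downarrow0$.
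\end{proof}

The next lemma reduces the construction of a game to a question in the plane.

\begin{lemma}\label{realize}
Let $v:[0,1]\to[-1,1]^S$ be continuously differentiable, and put $\hat v:=v+v'/\Lambda$. Suppose that, for all $s,t\in[0,1]$ and $x\in S$,
\begin{equation}\label{polygon}
(\hat v(s,x),\hat v(t,x))\in\operatorname{conv}\{(v(s,y),v(t,y)):y\in S\}.
\end{equation}
Then for each $\varepsilon>0$ there is a game on $S$ in $\mathcal G(|S|,\Lambda)$, with finite action sets and $r=0$, such that $\|u(t)-v(t)\|\le\varepsilon$ on $[0,1]$.
\end{lemma}
\begin{proof}
Let every action set be the same finite grid in $[0,1]$, so that each player names a remaining time. By (\ref{polygon}), there are probability vectors $p(\cdot|x,a,b)$ with
\[
\sum_yv(a,y)p(y|x,a,b)=\hat v(a,x),\qquad \sum_yv(b,y)p(y|x,a,b)=\hat v(b,x).
\]
Put $q:=\Lambda(p-\delta_x)$ and $g:=v(0)$. If either player names the grid point $s$ nearest to $t$, then, whatever the other player does,
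\[
\Big|\sum_yv(t,y)q(y|x,a,b)-v'(t,x)\Big|\le2\Lambda\|v(t)-v(s)\|+\|v'(t)-v'(s)\|.
\]
For a fine enough grid this gives $\|Hv(t)-v'(t)\|\le\varepsilon$ on $[0,1]$. Now apply Lemma \ref{comp}(b).
\end{proof}

\section{Main statements}\label{main}

We begin with the example, and then prove the upper bounds.

Put $\omega:=(1+\beta)/2$, $F(z):=(2\omega/\pi)\arctan z$ and $\langle z\rangle:=1+|z|$. Choose $C_1>0$ such that
\begin{equation}\label{tail}
F(z+\ell)-F(z)\le\tfrac12(1-\omega)F(\ell)\quad\text{for }\ell\ge0,\ z\notin I_\ell:=[-\ell-C_1,C_1].
\end{equation}
This is possible because the left side is at most $\min\{\ell F'(C_1),\omega-F(C_1)\}$, while $F(\ell)\ge c\min\{1,\ell\}$. Fix $D\ge C_1+4$ with $F(D)>\beta$. By rounding the corners of a triangular wave, fix a smooth function $\chi$ with
\[
\chi(z)=z\text{ on }[-1,1],\qquad\chi\ge1\text{ on }[1,3],\qquad|\chi'|\le1,\qquad\chi(z+4)=-\chi(z).
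\]

Let $D_1$ be a large integer, and put $\eta:=2D/D_1$. For integers $K,J\ge1$ and $0\le j\le J$, define
\[
L_j:=2^jD,\qquad n_j:=4D_1\lceil2^{-j}K\rceil,\qquad d_j:=8L_j/n_j,
\]
\[
f_{j,k}(\theta):=F\left(L_j\,\chi\left(\frac{\theta-kd_j}{L_j}\right)\right),\qquad k\in\mathbb Z .
\]
Let $\mathcal F$ be the set of these functions. Since $f_{j,k+n_j/2}=-f_{j,k}$, we have
\begin{equation}\label{count}
\mathcal F=-\mathcal F,\qquad|\mathcal F|\le\sum_jn_j\le4D_1(2K+J+1).
\end{equation}
Moreover,
\begin{equation}\label{mesh}
\eta/K=d_0\le d_j\le\eta\,2^j\min\{1,2^j/K\}.
\end{equation}
The number of functions is of order $K+J$, rather than $KJ$. This is what will make the lower bound sharp.

\begin{proposition}\label{waves}
If $D_1$ is large enough, depending only on $\beta$, then the following holds for all $K,J\ge1$. Let $f\in\mathcal F$, $\theta\in\mathbb R$, $0\le\ell\le2^J$, $0\le\kappa\le d_0$ and $\gamma:=e^{-\ell/K}$. Then the point
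\[
(X,Y):=\big(f(\theta)+\kappa f'(\theta),\ f(\theta+\ell)+\gamma\kappa f'(\theta+\ell)\big)
\]
lies in the convex hull $P$ of $\pm(1,1)$ and the points $(\tilde f(\theta),\tilde f(\theta+\ell))$, $\tilde f\in\mathcal F$.
\end{proposition}
\begin{proof}
We assume $\eta\le1/4$. The constants $c,C$ in this proof do not depend on $\eta$, $K$ or $J$.

\step{1} Reduction to one inequality.

Write $f=F\circ s$, where $s$ is the rescaled wave, of scale $L_i$ say. Then $|s'|\le1$, $|s''|\le C/L_i$, $|s'''|\le C$ and $\langle s\rangle\le3L_i$. Therefore
\begin{equation}\label{smooth}
|f'|\le F'(s)\le1,\qquad|f''|\le C\langle s\rangle^{-3},\qquad|f'''|\le C.
\end{equation}
The same bounds hold for $F$ itself, with $s$ the identity. Since $\kappa\le1/4$ and $F'(z+y)\ge F'(z)/3$ for $|y|\le1$,
\begin{equation}\label{XY}
F(s(\theta)-1)\le X\le F(s(\theta)+1),\qquad F(s(\theta+\ell)-1)\le Y\le F(s(\theta+\ell)+1).
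\end{equation}
In particular $|X|,|Y|<\omega$. Also $|Y-X|\le C\ell$, by (\ref{smooth}) and $1-\gamma\le\ell$.

Suppose that $(X,Y)\notin P$, and take a linear functional that is larger at $(X,Y)$ than on $P$. Its coefficients have strictly opposite signs, because $\pm(1,1)\in P$. As $P=-P$, after replacing $f$ by $-f$ if necessary we obtain $\alpha>0$ with
\begin{equation}\label{contra}
Y-\alpha X>\Sigma:=\max_{(x,y)\in P}(y-\alpha x)\ge|1-\alpha|.
\end{equation}
It follows that $|1-\alpha|<\omega(1+\alpha)$ and $|1-\alpha|<C\ell+\omega|1-\alpha|$. Hence
\begin{equation}\label{alpha}
c\le\alpha\le C,\qquad|1-\alpha|\le C\ell,\qquad\ell>0.
\end{equation}

\step{2} Comparison with all translates of $F$.

Put
\[
\varphi(z):=F(z+\ell)-\alpha F(z),\qquad m:=\max\{\sup\varphi,|1-\alpha|\}.
\]
Then $m\ge\varphi(0)=F(\ell)\ge c\min\{1,\ell\}$. By (\ref{tail}),
\begin{equation}\label{outside}
\varphi(z)\le\tfrac12(1-\omega)F(\ell)+\omega|1-\alpha|\le\tfrac12(1+\omega)m,\qquad z\notin I_\ell.
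\end{equation}
For $z\in I_\ell$, we have $F'\ge c(1+\ell)^{-2}$ on $[z,z+\ell]$. Together with (\ref{outside}), this gives
\begin{equation}\label{gain}
F(z+\ell-\zeta)-\alpha F(z)\le m-\frac{c\,\zeta}{(1+\ell)^2},\qquad z\in\mathbb R,\ 0\le\zeta\le\ell.
\end{equation}

Choose $j\le J$ with $2^j\le1+\ell<2^{j+1}$, and put $d:=d_j$. By (\ref{mesh}), $\kappa\le d\le\eta(1+\ell)$. Every point of $I_\ell$ is within $d$ of some $z=\theta-kd$. For this $z$, both $|z|$ and $|z+\ell|$ are at most $\ell+C_1+d\le L_j$. The wave is linear in that range, so
\begin{equation}\label{grid}
\varphi(z)=f_{j,k}(\theta+\ell)-\alpha f_{j,k}(\theta)\le\Sigma.
\end{equation}
Applied to the point $-\ell/2$, this yields $\Sigma\ge(1+\alpha)F((\ell-1)/4)$.

\step{3} Second order estimates.

We have $\omega-F(y)\ge c/\langle y\rangle$ for all $y$, and $\omega-F((\ell-1)/4)\le C/(1+\ell)$. Suppose that
\[
F(z'+1)-\alpha F(z-1)\ge(1+\alpha)F((\ell-1)/4).
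\]
Subtracting both sides from $(1+\alpha)\omega$ and using (\ref{alpha}), we get
\begin{equation}\label{central}
\min\{\langle z\rangle,\langle z'\rangle\}\ge c_1(1+\ell)
\end{equation}
for a constant $c_1>0$ depending only on $\beta$. By (\ref{XY}), (\ref{contra}) and Step 2, this applies to $(z,z')=(s(\theta),s(\theta+\ell))$. It also applies to $(z^*,z^*+\ell)$ for any maximizer $z^*$ of $\varphi$, because $\varphi(z^*)\ge\varphi(-\ell/2)=(1+\alpha)F(\ell/2)$.

Assume now that $\eta\le c_1/2$, and put
\[
\Phi(y):=f(\theta+\ell+\gamma y)-\alpha f(\theta+y).
\]
We claim that
\begin{equation}\label{second}
|\Phi''(y)|\le\frac{C\ell}{(1+\ell)^4},\qquad|\varphi''(z^*+y)|\le\frac{C\ell}{(1+\ell)^4},\qquad|y|\le d,
\end{equation}
the second inequality whenever $z^*$ exists. For $\ell\ge1$ this follows from (\ref{smooth}), (\ref{central}) and $d\le c_1(1+\ell)/2$. For $\ell<1$, we use
\[
|\Phi''(y)|\le C\big(1-\gamma^2+|1-\alpha|+|\ell-(1-\gamma)y|\big)\le C\ell,
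\]
and the same computation with $F$ and $1$ in place of $f$ and $\gamma$.

If $m>|1-\alpha|$, then (\ref{outside}) shows that $\varphi$ attains its maximum $m$ at some $z^*\in I_\ell$. There $\varphi'(z^*)=0$, so (\ref{grid}) and (\ref{second}) give
\begin{equation}\label{loss}
m\le\Sigma+\frac{Cd^2\ell}{(1+\ell)^4}.
\end{equation}
If $m=|1-\alpha|$, this inequality is immediate.

\step{4} The contradiction.

We have $\Phi(0)\le\Sigma<Y-\alpha X=\Phi(0)+\kappa\Phi'(0)$, so $\Phi'(0)>0$. Since $\kappa\le d$,
\[
\Sigma<\Phi(0)+d\,\Phi'(0)\le\Phi(d)+\frac{Cd^2\ell}{(1+\ell)^4}.
\]
Put $\zeta:=(1-\gamma)d\le\min\{1,\ell\}(1+\ell)/4\le\ell$. As $s$ is $1$-Lipschitz, $s(\theta+\ell+\gamma d)\le s(\theta+d)+\ell-\zeta$. Hence (\ref{gain}) gives $\Phi(d)\le m-c\zeta/(1+\ell)^2$. Combining these inequalities with (\ref{loss}) and (\ref{mesh}), we find
\[
1-\gamma<\frac{Cd\ell}{(1+\ell)^2}\le C\eta\min\{1,\ell/K\}.
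\]
But $1-\gamma\ge\frac12\min\{1,\ell/K\}$. This is a contradiction once $\eta$ is small enough.
\end{proof}

\begin{theorem}\label{lower}
There is $c>0$, depending only on $\beta$, with the following property. Let $N\ge1$, $\Lambda\ge1$ and $k^*:=c\min\{\Theta,2^{cN}\}$, with $\Theta$ as in (\ref{Theta}). Then some game in $\mathcal G(N,\Lambda)$, with finite action sets and $r=0$, satisfies both assertions below.
\begin{itemize}
\item[(a)] Its alternation number is at least $k^*$.
\item[(b)] There is a state $x_0$ with $u(1,x_0)\ge\beta$, from which every Markov policy of the maximizer with at most $k^*$ pieces guarantees at most $1-\beta$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $D_1$ so that Proposition \ref{waves} holds and $\eta\le(1-\beta)/3$. If $k^*<1$, a single absorbing state with $g=1$ will do. So let $k^*\ge1$, which for small $c$ forces $N\ge20D_1$. Put
\[
J:=\lfloor N/(20D_1)\rfloor,\qquad K:=\min\{J,\lceil\sqrt\Lambda\rceil\},\qquad\Xi:=\min\{2^J,K\log(1+\eta\Lambda/K^2)\}.
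\]
By (\ref{count}), $|\mathcal F|+4\le N$. If $K=\lceil\sqrt\Lambda\rceil$, then
\[
K\log(1+\eta\Lambda/K^2)\ge\sqrt\Lambda\log(1+\eta/4)\ge\Theta\log(1+\eta/4).
\]
Otherwise $N/(40D_1)\le K<\sqrt\Lambda$, and $\Lambda/K^2\ge\sqrt\Lambda/N$. By concavity of the logarithm, the same expression is then at least $\eta\Theta/(40D_1)$. Since also $J\ge N/(40D_1)$, we can choose $c$ so that $\Xi\ge8Dk^*$.

(a) Let $\theta(t):=K\log(1+\eta\Lambda_1t/K^2)$, where $\Lambda_1\in(0,\Lambda]$ is chosen so that $\theta(1)=\Xi$. For $0\le s\le t\le1$ and $\ell=\theta(t)-\theta(s)$, we have
\[
\ell\le2^J,\qquad\theta'(s)/\Lambda\le d_0,\qquad\theta'(t)=e^{-\ell/K}\theta'(s).
\]
Take as states the functions in $\mathcal F$ and the two constant functions $\pm1$, and put $v(t,f):=f(\theta(t))$. Proposition \ref{waves}, with $\kappa=\theta'(s)/\Lambda$, gives (\ref{polygon}) for $s\le t$. The case $s>t$ follows by exchanging the coordinates.

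Apply Lemma \ref{realize} with $\varepsilon:=\min\{F(D)-\beta,(1-\beta)/3\}$. Since $f_{0,0}(D+4Dk)=(-1)^kF(D)$, the alternation number of the resulting game is at least $\lfloor\Xi/(4D)\rfloor\ge k^*$.

(b) Consider the four states $y_i:=f_{0,in_0/4}=f_{0,0}(\cdot-2Di)$, $i=0,1,2,3$. At every phase one of these functions is at least $F(D)$. Hence $\max_iu(t,y_i)\ge\beta$ on $[0,1]$.

Add two states $x_0,x_1$ with terminal reward $1$. At $x_0$ the minimizer either waits or sends the process to $x_1$ at rate $\Lambda$. At $x_1$ the maximizer chooses $i$, and the process jumps to $y_i$ at rate $\Lambda$. The values at the old states are unchanged, and
\[
u'(t,x_1)=\Lambda\big(\max_iu(t,y_i)-u(t,x_1)\big),\qquad u'(t,x_0)=\Lambda\min\{0,u(t,x_1)-u(t,x_0)\}.
\]
So both new values stay at least $\beta$ on $[0,1]$.

Take a Markov policy with at most $k^*$ pieces. There is an interval of remaining times on which its mixed action $(\lambda_i)$ at $x_1$ is constant and over which $\theta$ increases by at least $8D$. The function $G:=\sum_i\lambda_iy_i$ is $1$-Lipschitz and satisfies $G(\cdot+4D)=-G$. Thus it vanishes somewhere in every closed interval of length $4D$. We can therefore choose $t^*$ so that $G(\theta(t^*))=0$ and the policy uses $(\lambda_i)$ at all phases in $(\theta(t^*)-1,\theta(t^*))$.

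Let the minimizer wait until the remaining time is $t^*$, then send the process to $x_1$, and play optimally after it leaves $x_1$. The two jumps take a time $\tau$ with mean $2/\Lambda$. Recall that $\theta'\le\eta\Lambda$. If $\eta\Lambda\tau<1$, the second jump occurs before the end of the game and while $(\lambda_i)$ is in use. The conditional expected payoff is then at most
\[
G(\theta(t^*-\tau))+\varepsilon\le\eta\Lambda\tau+\varepsilon .
\]
If $\eta\Lambda\tau\ge1$, the last bound holds because $g\le1$. So the expected payoff is at most $2\eta+\varepsilon\le1-\beta$.
\end{proof}

We turn to upper bounds, starting with the Borel model. For bounded rates and $r=0$, the next estimate is, up to the constant, a continuous-time form of the one in \cite{BB}.

\begin{theorem}\label{borel}
Suppose that Conditions \ref{C1} and \ref{C2} hold. There is a constant $C$, depending only on $M$, such that for each $x\in S$ and almost every $t\in(0,1]$,
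\begin{equation}\label{sqrt}
|u'(t,x)|\le C\sqrt{w_0(x)w_1(x)/t}.
\end{equation}
On the other hand, some game with denumerably many states satisfies both conditions and has states $x_n$ with $w_1(x_n)/w_0(x_n)\to\infty$ and
\[
\int_0^1|u'(t,x_n)|\,dt\ge c\sqrt{w_0(x_n)w_1(x_n)}.
\]
\end{theorem}
\begin{proof}
Let $\rho\in[1,2]$. After a change of the time unit, the game of duration $\rho t$ is the game of duration $t$ with data $(\rho q,\rho r,g)$. These data satisfy Condition \ref{C1} with $2M$ in place of $M$. Fix $x$ and a pair of policies, and let $P^\rho$, $E^\rho$ and $W^\rho$ be the corresponding law, expectation and payoff.

Let $n_s$ be the number of jumps up to time $s\le1$, and put
\[
\bar q_s:=q(S\setminus\{\xi_s\}|\xi_s,\pi_s,\psi_s),\qquad\alpha_s:=\int_0^s\bar q_\tau\,d\tau,\qquad m_s:=n_s-\rho\alpha_s.
\]
All the laws are nonexplosive, and the density of $P^\rho$ with respect to $P^1$ on the history up to $s$ is $Z_s^\rho=\rho^{n_s}e^{-(\rho-1)\alpha_s}$. It satisfies $\partial_\rho Z_s^\rho=Z_s^\rho m_s/\rho$.

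Under $P^\rho$, the process $w_0(\xi_s)m_s^2$ is a local martingale plus a drift with rate
\[
\rho(m_s+1)^2\int_Sw_0(y)q(dy|\xi_s,\pi_s,\psi_s)+\rho\,\bar q_sw_0(\xi_s)\le4Mw_0(\xi_s)m_s^2+6Mw_1(\xi_s).
\]
Localization and Fatou's lemma give first $E^\rho w_i(\xi_s)\le e^{2Ms}w_i(x)$. Applied to $e^{-4Ms}w_0(\xi_s)m_s^2$, they then give $E^\rho[w_0(\xi_s)m_s^2]\le Csw_1(x)$. By the Cauchy--Schwarz inequality, $E^\rho[w_0(\xi_s)|m_s|]\le C\sqrt{sw_0(x)w_1(x)}$. Integrating in $\rho$, we obtain
\[
E^1\big[w_0(\xi_s)|Z_s^\rho-1|\big]\le C(\rho-1)\sqrt{sw_0(x)w_1(x)}.
\]
Since $|r|,|g|\le Mw_0$, it follows that
\[
|W^\rho-W^1|\le C(\rho-1)\big(tw_0(x)+\sqrt{tw_0(x)w_1(x)}\big)\le C(\rho-1)\sqrt{tw_0(x)w_1(x)}.
\]
This is uniform in the policies, so it also bounds $|u(\rho t,x)-u(t,x)|$. Letting $\rho\downarrow1$ proves (\ref{sqrt}).

For the second assertion, take the disjoint union, over large $n$, of the games of Theorem \ref{lower} with $N=n$ and $\Lambda=n^2$. On the $n$th component, multiply $g$ by $n^2$ and put $w_0=n^2$, $w_1=n^4$. Both conditions hold with $M=1$. Here $\Theta=n\log2$, so the value at some state of this component has variation at least $cn^3=c\sqrt{w_0w_1}$.
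\end{proof}

\begin{theorem}\label{upper}
Every game in $\mathcal G(N,\Lambda)$ satisfies
\begin{equation}\label{Nt}
\|u'(t)\|\le1+\frac{4N}t\quad(t>0),\qquad\int_0^1\|u'(t)\|\,dt\le C\Theta,
\end{equation}
and its alternation number is at most $\min\{C\Theta,C^N\}$.
\end{theorem}
\begin{proof}
\step{1} The bound on the derivative.

Fix $t_0>0$, and suppose that $\sigma:=\max_xu'(t_0,x)>1$. For $p\in(1,\sigma)$, put
\[
V_p(t):=\max_x\sup_{h\ge0}\{u(t+h,x)-u(t,x)-ph\}.
\]
Since $\|u(t)\|\le1+t$, the supremum is attained and $V_p(0)\le2$. By Lemma \ref{comp}(c), $V_p$ is nonincreasing, and $\max_xu'(t,x)\ge\sigma$ for $t\le t_0$. Hence, for such $t$, $V_p(t)$ is positive and is attained at some $(x,h)$ with $h>0$.

For $s$ near $t$, we have $V_p(s)\ge u(t+h,x)-u(s,x)-p(t+h-s)$, with equality at $s=t$. So, at almost every $t\in(0,t_0)$,
\[
0\le-V_p'(t)=u'(t,x)-p .
\]
Define $\Delta(t,p):=\min\{u'(t,y)-p:\ y\in S,\ u'(t,y)\ge p\}$. We have shown that $\int_0^{t_0}\Delta(t,p)\,dt\le2$.

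For fixed $t\le t_0$, the numbers $u'(t,y)$ cut $(1,\sigma)$ into at most $N$ intervals, because the largest of them is at least $\sigma$. Inside each interval, $\Delta(t,p)$ is at least the distance from $p$ to the right endpoint. Thus $\int_1^\sigma\Delta(t,p)\,dp\ge(\sigma-1)^2/(2N)$. By Tonelli's theorem,
\[
t_0(\sigma-1)^2/(2N)\le2(\sigma-1),
\]
that is, $\sigma\le1+4N/t_0$. The same argument applies to $-u$.

\step{2} The variation.

Put $\vartheta(t):=N\log(1+\sqrt{\Lambda t}/N)$, so that $\vartheta'(t)=\frac12(\sqrt{t/\Lambda}+t/N)^{-1}$. Step 1 and (\ref{sqrt}) give
\begin{equation}\label{speed}
\|u'(t)\|\le C\min\{\sqrt{\Lambda/t},N/t\}\le C\vartheta'(t),\qquad0<t\le1.
\end{equation}
This proves (\ref{Nt}). As $\Theta\ge\log2$, the alternation number is at most $C\Theta$.

\step{3} The exponential bound.

Let $t_1<\dots<t_R$ be alternation times at $x$. Cover $[-2,2]^S$ by at most $\lceil8/\beta\rceil^N$ cubes of side $\beta/2$. Suppose that $u(t_k)$ and $u(t_l)$ lie in the same cube, with $k<l$, and put $h:=t_{k+1}-t_k$. By Lemma \ref{comp}(c), $\|u(t_l+h)-u(t_{k+1})\|\le\beta/2$. Consequently,
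\[
\beta\le|u(t_l+h,x)-u(t_l,x)|\le5Nh/t_l\le5Nt_{k+1}/t_l .
\]
Integrating the bound $5N/t$ over $[t_{k+1},t_l]$ now gives $2\beta(l-k-1)\le5N\log(5N/\beta)$. So each cube accounts for at most $CN\log(2N)$ indices, and $R\le C^N$.
\end{proof}

\begin{remark}
Homogeneity is needed in these bounds. Let one state jump at rate $\Lambda$ to an absorbing state with terminal reward $1$ or $-1$, the target changing after each interval of length $1/\Lambda$. Its value solves $u'=\Lambda(\pm1-u)$ and has variation of order $\Lambda$.
\end{remark}

\begin{remark}
Control is needed for the exponential lower bound. Let $u(t)=e^{tQ}g$ for a generator $Q$ on $N$ states, with $\|g\|\le1$. Applying (\ref{Nt}) to large multiples of $Q$ gives $\|Qe^{tQ}\|\le4N/t$ in operator norm. Hence $h:=u'(\cdot,x)$ satisfies $|h|\le4N/t$ and $|h'|\le64N^2/t^2$. Split its Fourier integral at $N/|\nu|$, where $\nu$ is the frequency, and integrate by parts on both sides. This gives $\|\hat h\|\le CN$. Now $h$ is the impulse response of a stable linear system of order at most $N$, and such a function satisfies $\int_0^\infty|h|\le2N\|\hat h\|$; see \cite[Chapter 4]{ZDG}. So the variation of $u(\cdot,x)$ is $O(N^2)$, whatever the rates.
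\end{remark}

Finally, we show that the lower bound on the number of pieces cannot be improved beyond a polynomial in $N$ and $\log\Lambda$.

\begin{theorem}\label{pieces}
In every game in $\mathcal G(N,\Lambda)$ and for every $\varepsilon\in(0,1)$, each player has an $\varepsilon$-optimal Markov policy with at most $CN^3\Theta^4\varepsilon^{-3}$ pieces, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By symmetry, we consider only the maximizer. All constants below are absolute.

\step{1} Reduction to a value with bounded derivative.

Cut $[0,1]$ into $\lceil\Theta\rceil$ blocks at the points $s_k:=\vartheta^{-1}(k)=N^2(e^{k/N}-1)^2/\Lambda$. We have $s_1\|u'(0)\|\le(3/\Lambda)(1+2\Lambda)\le9$. The function $\vartheta$ is concave and $t\vartheta'(t)$ is increasing. So for $k\ge1$ with $s_k<1$, (\ref{speed}) gives
\[
(s_{k+1}-s_k)\|u'(s_k)\|\le C\frac{\vartheta'(s_k)}{\vartheta'(s_{k+1})}\le C\frac{s_{k+1}}{s_k}\le C(e+1)^2.
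\]
Shift and rescale time so that a given block becomes $[0,1]$. By Lemma \ref{comp}(c), we then have $u'=Hu$ and $\|u'\|\le C_0$ on $[0,\infty)$ for a constant $C_0$, while $|r|\le1$ and $\|u(0)\|\le2$.

Let $\kappa\in(0,1)$, $n:=\lceil N^3/\kappa^3\rceil$ and $h:=1/n$. It suffices to find rules $\lambda_0,\dots,\lambda_{n-1}$ with
\begin{equation}\label{block}
U_h^{\lambda_{n-1}}\cdots U_h^{\lambda_0}u(0)\ge u(1)-C\kappa.
\end{equation}
Indeed, the losses add over the blocks by Lemma \ref{comp}(b), and we then take $\kappa=c\varepsilon/\Theta$.

\step{2} Regularization.

We use a sup-convolution in time, cf. \cite{LL}. For $t\ge0$, put
\[
v(t,x):=\max_{\tau\ge0}\{u(\tau,x)-C_0(\tau-t-\kappa)^2/\kappa\}.
\]
A maximizer satisfies $|\tau-t-\kappa|\le\kappa/2$, so $\|v(t)-u(t)\|\le C\kappa$. The function $v(t,x)+C_0t^2/\kappa$ is convex in $t$. Let $z(t,x)$ be the right derivative of $v(\cdot,x)$.

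At a point of differentiability, $z(t,x)=u'(\tau,x)$. Moreover $u(\tau)-v(t)$ attains its maximum at $x$, so Lemma \ref{comp}(a) gives $z(t,x)\le Hv(t)(x)$. We also have $|z|\le C_0$, and by convexity each $z(\cdot,x)$ has variation at most $C/\kappa$ on $[0,2]$.

Put $L:=\kappa/(4Nh)$ and
\[
\mathcal E(t):=\sum_{x,y}\big(|z(t,x)-z(t,y)|-L|v(t,x)-v(t,y)|\big)^+ .
\]
For a smooth function $f$ on $[0,1]$,
\[
\int_0^1(|f'|-L|f|)^+dt\le\frac2L\big(\|f'\|+\operatorname{Var}f'\big).
\]
To see this, consider a component of $\{f'\ne0\}$ on which $\sup|f'|=p$. There $f$ is monotone and the integrand is at most $|f'|\,1_{\{|f|\le p/L\}}$, so the component contributes at most $2p/L$. The numbers $p$ sum to at most $\|f'\|+\operatorname{Var}f'$.

By mollification, the inequality extends to $f=v(\cdot,x)-v(\cdot,y)$. Hence $\int_0^1\mathcal E\le CN^2/(\kappa L)$. Averaging over $t_0\in(0,h)$, we find points $t_k=t_0+kh$ of differentiability of $v$ such that
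\begin{equation}\label{defect}
h\sum_{k=0}^{n-1}\mathcal E(t_k)\le CN^3h/\kappa^2\le C\kappa.
\end{equation}

\step{3} One step with a fixed rule.

For $w\in\mathbb R^S$, define
\[
\Gamma w(x):=w(x)+\frac\kappa N\sum_y(w(x)-w(y))^+ .
\]
This map is $3$-Lipschitz, and $\|\Gamma w-w\|\le2\kappa\|w\|$.

Fix $k$, write $w:=v(t_k)$ and $z:=z(t_k)$, and choose $\lambda_k$ with $H_{\lambda_k}w=Hw\ge z$. Put
\[
\zeta(x):=\min_y\{z(y)+L|w(x)-w(y)|\},\qquad w^s:=w+s\zeta,\quad0\le s\le h.
\]
Then $z-\mathcal E(t_k)\le\zeta\le z$, $\|\zeta\|\le C_0$ and $|\zeta(x)-\zeta(y)|\le L|w(x)-w(y)|$. Thus $w^s$ orders the states in the same way as $w$, and each gap is multiplied by a factor in $[1-hL,1+hL]$.

It follows that $\Gamma w^s=\phi_s\circ w$ for a piecewise linear function $\phi_s$. Between two consecutive values of $w$, its slope is such a factor times $1+i\kappa/N$, where $i$ is the number of states at or below the lower value. Since $hL=\kappa/(4N)$,
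\[
(1+i\kappa/N)(1+hL)\le(1+(i+1)\kappa/N)(1-hL),\qquad0\le i<N.
\]
So $\phi_s$ is convex, with slopes in $[1,1+2\kappa]$. Let $p$ in this interval be a subgradient at $w(x)$. For all actions $a,b$,
\[
\sum_y\Gamma w^s(y)\,q(y|x,a,b)\ge p\sum_yw(y)\,q(y|x,a,b).
\]
As $|r|\le1$ and $\|z\|\le C_0$, we conclude that $H_{\lambda_k}\Gamma w^s\ge z-C\kappa$. This estimate does not involve the rates. On the other hand, $\partial_s\Gamma w^s\le z+C\kappa$. Lemma \ref{comp}(b) therefore gives
\[
U_h^{\lambda_k}\Gamma v(t_k)\ge\Gamma w^h-C\kappa h\ge\Gamma v(t_{k+1})-C\kappa h-3h\mathcal E(t_k)-3h\sum_x\operatorname{Var}_{[t_k,t_{k+1}]}z(\cdot,x).
\]
We chain these inequalities over $k$. By (\ref{defect}), the total loss is at most $C\kappa+CNh/\kappa\le C\kappa$. Finally, $\Gamma v(t_0)$ and $\Gamma v(t_n)$ are within $C\kappa$ of $u(0)$ and $u(1)$, respectively. This proves (\ref{block}).
\end{proof}

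\section{Conclusion}\label{end}

For homogeneous games under the conditions of \cite{GZ}, the variation of the value in time is bounded by a multiple of $\sqrt{w_0w_1}$, and this order is attained. In the class $\mathcal G(N,\Lambda)$, the largest variation and the largest alternation number both have the order $N\log(1+\sqrt\Lambda/N)$ as long as this quantity is at most $2^{cN}$. When the rates are unrestricted, the largest alternation number is exponential in $N$, and a nearly optimal Markov policy may need exponentially many pieces.

We have not determined the base of the exponential, and our two bounds on the number of pieces differ by a polynomial. The action sets in the example are finite but are not bounded in advance. Whether the same lower bounds hold with a fixed number of actions per state is left open.

\begin{thebibliography}{99}
\bibitem{As} Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. \textit{Bull. Soc. Math. France} \textbf{111}, 429--448.

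\bibitem{BB} Baillon, J.-B. and Bruck, R.E. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. In \textit{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, 51--81. Dekker, New York.

\bibitem{BC} Bravo, M. and Cominetti, R. (2016). Sharp convergence rates for averaged nonexpansive maps. arXiv:1606.05300.

\bibitem{DD} Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. \textit{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{10}, 167--184.

\bibitem{FRSZ} Fearnley, J., Rabe, M., Schewe, S. and Zhang, L. (2010). Efficient approximation of optimal control for Markov games. arXiv:1011.0397.

\bibitem{GZ} Guo, X. and Zhang, Y. (2016). Zero-sum continuous-time Markov pure jump game over a fixed duration. arXiv:1611.03913.

\bibitem{GZh} Guo, X. and Zheng, Z. (2026). Finite-horizon zero-sum continuous-time Markov games with one-side stopping and unbounded rates. arXiv:2612.38710.

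\bibitem{LL} Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. \textit{Israel J. Math.} \textbf{55}, 257--266.

\bibitem{Mi} Miller, B.L. (1968). Finite state continuous time Markov decision processes with a finite planning horizon. \textit{SIAM J. Control} \textbf{6}, 266--280.

\bibitem{RS} Rabe, M. and Schewe, S. (2010). Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. arXiv:1004.4005.

\bibitem{Vi} Vigeral, G. (2013). A zero-sum stochastic game with compact action sets and no asymptotic value. arXiv:1301.4540.

\bibitem{Za} Zachrisson, L.E. (1964). Markov games. In \textit{Advances in Game Theory}, 211--253. Princeton University Press, Princeton.

\bibitem{ZDG} Zhou, K., Doyle, J.C. and Glover, K. (1996). \textit{Robust and Optimal Control}. Prentice Hall, Upper Saddle River.
\end{thebibliography}
\end{document}
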